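# Learning and generalization errors of a steep perceptron: replica symmetry breaking and freezing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compute the first correction to the learning and generalization errors of a non linear perceptron of large gain, trained on strongly noisy data in high dimension. Above a critical gain and below a critical temperature the Gibbs measure has full replica symmetry breaking, and the test error no longer depends on the temperature. For the sign perceptron, the least squares student has an error larger than the classical one by the factor $\sqrt{27/2}$.

## 1 Introduction

A perceptron with $n$ weights answers an input $x$ with the output $\sigma(\lambda(w,x))$, where $\sigma$ is a sigmoid and $\lambda$ is its gain. Suppose that a teacher $w^0$ produces $M$ examples with output noise of variance $t^2$. A student is then drawn from the Gibbs measure of the quadratic error at inverse temperature $\beta$. One wants to know how well it fits the given examples and how well it predicts a new one.

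Solla and Levin [1] treated a linear $\sigma$. Shcherbina and Tirozzi [2] treated a fixed smooth sigmoid in fixed dimension by the saddle-point method. They found corrections proportional to $n/2M$ for $t=0$, and for $t\ne0$ they bounded the corrections by $O(M^{-1})$. The gain does not appear in these formulas. Yet at infinite gain Amari's law [3] has $n/M$ in place of $n/2M$. We ask how the saddle-point picture ends when the gain grows, and what replaces it in the presence of noise.

The noisy sign perceptron has been studied by the replica method. Opper and Haussler [4] found the Bayes optimal learning curve, and formulas of this kind were proved by Barbier et al. [5]. These results require the Gibbs measure to be the true posterior. At low temperature replica symmetry is expected to break, and approximate solutions have been used (see Uezu [6]).

Learning theory gives the order of the error. For labels flipped with probability $p$, the bounds of [7, 8] give the order $n/((1-2p)^2M)$, up to logarithms, for the probability of disagreement with the teacher. A sharp constant is known in one dimension, where Ninomiya [9] showed that a change-point counts as three ordinary parameters.

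Two recent works concern non convex perceptrons. A variational formula for the free energy of the spherical random perceptron is proved in [10]. Montanari and Zhou [11] study algorithmic thresholds. Their work is the closest to ours, because it relates a single-index model with correlation loss and strong noise to a Gaussian process of tensor PCA type, in an iterated limit. Our question lies on a different scale: the student converges to the teacher while the activation becomes discontinuous.

Here we solve the model explicitly when $n$, $t$ and $M/(nt^2)$ tend to infinity, at arbitrary relative rates. The change of behaviour takes place at gains of order $M/(nt^2)$. We find the errors at all temperatures, the critical gain and temperature, and the law of the distance between two students. In particular, as $p\to1/2$, a halfspace with the fewest training mistakes disagrees with the teacher with probability asymptotic to
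$$\frac{3\sqrt6}{8}\,\frac{n}{(1-2p)^2M}.$$
To our knowledge, neither this constant nor the phase diagram was known. We do not obtain the exact constants at a fixed noise level.

The proof reduces the problem to a Gaussian field with isotropic increments. Continuous replica symmetry breaking for such fields was found by the replica method by Mézard and Parisi [12] and by Fyodorov and Sommers [13]. Klimovsky [14] used the fact that their restrictions to spheres are spherical spin glasses. The only deep result which we use without proof is the Crisanti–Sommers formula [15, 16, 17].

Section 2 contains the definitions and the theorems. In Section 3 we derive the theorems from five propositions, which are proved in Section 4.

## 2 Model and results

We consider sigmoids of the form
$$\sigma(y)=E\{\operatorname{sign}(y+\sqrt V\zeta)\},\tag{2.1}$$
where $\zeta$ is standard Gaussian and $V>0$ is an independent random variable. The logistic and Student laws are scale mixtures of Gaussians [18], so this class contains $\tanh y$, $\operatorname{erf}y$, $\frac2\pi\arctan y$ and $y/\sqrt{1+y^2}$.

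The teacher $w^0$ and the student $w$ lie on the unit sphere $S\subset\mathbf R^n$. We denote by $dw$ the uniform probability measure on $S$, and by $\vartheta(w,w')$ the angle between two points. Put $f_w(x)=\sigma(\lambda(w,x))$. We also allow $\lambda=\infty$, which means $f_w(x)=\operatorname{sign}(w,x)$, with $\operatorname{sign}0=1$.

Let $(x^{(\mu)},\eta^{(\mu)})$ be independent copies of a pair $(x,\eta)$, where $x$ is a standard Gaussian vector and
$$E\{\eta|x\}=0,\qquad E\{\eta^2|x\}=1,\qquad E\{e^{\kappa|\eta|}|x\}\le\mathrm{const}.\tag{2.2}$$
The law of the pair may depend on $M$, but $\kappa>0$ and the constant may not. The Hamiltonian and the partition function are
$$H_M(w)=\frac12\sum_{\mu=1}^M\big(f_w(x^{(\mu)})-f_{w^0}(x^{(\mu)})+t\eta^{(\mu)}\big)^2,\qquad Z_M=\int e^{-\beta H_M(w)}dw.\tag{2.3}$$
We write $\langle\dots\rangle$ for the Gibbs average over independent students $w,w'$. The learning and generalization errors are defined as in [2], and we add the test error $\mathcal E$:
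$$\mathcal L_M=\frac{\langle H_M\rangle}M,\qquad \mathcal G_M=-\ln\frac{Z_{M+1}}{Z_M},\qquad \mathcal E(w)=\frac12E_x\{(f_w(x)-f_{w^0}(x))^2\}.\tag{2.4}$$

Fix $b>0$. We let $n,t,\lambda,\beta$ depend on $M\to\infty$ in any way such that
$$n\to\infty,\quad t\to\infty,\quad \varepsilon\equiv\frac{\pi nt^2}{4M}\to0,\quad \lambda\varepsilon\to g\in(0,\infty],\quad \beta t^2=b.\tag{2.5}$$
For Gaussian noise the Gibbs measure is the posterior when $b=1$.

Let $V'$ be an independent copy of $V$, and put $T=(V+V')/g^2$. For $z>0$ define
$$\begin{gathered}D(z)=E\{\sqrt{z+T}-\sqrt T\},\\ \chi(z)=\min\Big\{z,\frac{\sqrt2}{b\sqrt{|D''(z)|}}\Big\},\qquad \varrho(z)=\frac z2+\frac{b^2}4\chi(z)^2D'(z).\end{gathered}\tag{2.6}$$
We shall see that $\chi$ is increasing and concave, and that the equation
$$b\,\chi(z)\,D'(\varrho(z))=2\tag{2.7}$$
has exactly one solution $z_*$. Let $P_*$ be the probability measure on $(0,z_*]$ with $P_*((z,\infty))=\chi'(z+)$ for $z<z_*$. Set
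$$\rho_*=\varrho(z_*),\qquad A=D(\rho_*),\qquad B=\int D\,dP_*.$$

**Theorem 1** *Assume (2.1), (2.2) and (2.5). Under the measure $E\langle\dots\rangle$, the variable $\vartheta(w,w^0)^2/\varepsilon^2$ converges in probability to $\rho_*$, and the law of $\vartheta(w,w')^2/\varepsilon^2$ converges to $P_*$. Moreover,*
$$\begin{aligned}
E\langle\mathcal E(w)\rangle&=\frac{nt^2}{2M}\big(A+o(1)\big),\\
E\{\mathcal L_M\}&=\frac{t^2}2+\frac{nt^2}{2M}\big(A-bB+o(1)\big),\\
E\{\mathcal G_M\}&=\frac{\beta t^2}2+\frac nM\Big(\frac{bA}2-\frac{b^2B}4+o(1)\Big).
\end{aligned}\tag{2.8}$$

**Theorem 2** *There is $g_c\in[0,\infty)$, depending only on $\sigma$, such that the system*
$$2\rho_c=z_c+\frac{D'(z_c)}{|D''(z_c)|},\qquad D'(\rho_c)^2=2|D''(z_c)|\tag{2.9}$$
*has a solution with $z_c>0$ if and only if $g>g_c$. This solution is unique. Put $b_c=\sqrt2/(z_c\sqrt{|D''(z_c)|})$.*

*(i) If $g\le g_c$, or if $g>g_c$ and $b\le b_c$, then $P_*$ is a point mass.*

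*(ii) If $g>g_c$ and $b>b_c$, then the support of $P_*$ is a nondegenerate interval, and $P_*$ has a positive density in its interior. In this phase $z_*=z_c$ and $\rho_*=\rho_c$. Hence the coefficient $A=D(\rho_c)$ of the test error does not depend on $b$.*

*(iii) If $g>g_c$ and $\hat w$ is any minimizer of $H_M$, then $\vartheta(\hat w,w^0)^2/\varepsilon^2\to\rho_c$ in probability, and*
$$E\{\mathcal E(\hat w)\}=\frac{nt^2}{2M}\big(D(\rho_c)+o(1)\big),\qquad \frac{E\{H_M(\hat w)\}}M=\frac{t^2}2+\frac{nt^2}{2M}\Big(\lim_{b\to\infty}(A-bB)+o(1)\Big).$$

**Corollary** *Let $g=\infty$, as is the case for the sign perceptron. Then $b_c=\sqrt{8/3}$ and*
$$A=\begin{cases}\dfrac b2+\dfrac2b+\dfrac{\sqrt{b^2+8}}2,&b\le b_c,\\[2mm] \sqrt{27/2},&b\ge b_c.\end{cases}\tag{2.10}$$
*For every $b$ we have $A-bB=4/b-A$ and $E\{\mathcal G_M\}=\beta t^2/2+(1+o(1))\,n/M$.*

*Suppose instead that the labels $\operatorname{sign}(w^0,x^{(\mu)})$ are flipped independently with probability $p$, where $p\uparrow1/2$, $n\to\infty$ and $(1-2p)^2M/n\to\infty$. If $\hat w$ minimizes the number of training mistakes, then in probability*
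$$\frac{(1-2p)^2M}{n}\,\mathrm{Prob}_x\{\operatorname{sign}(\hat w,x)\ne\operatorname{sign}(w^0,x)\}\to\frac{3\sqrt6}8.\tag{2.11}$$

**Remark.** Suppose that $E\{(V+V')^{-3/2}\}<\infty$. This means $\sigma''\in L^2$, and it holds for the four examples above. Then $g_c>0$. Put $a=D'(0)$. As $g\to0$, the function $D(y/a)$ tends to $y$ with two derivatives, so (2.7) gives $A\to1+1/b$ and $B\to2/b$. The three corrections in (2.8) take the saddle-point values
$$\frac{nt^2}{2M},\qquad \frac n{2M}\Big(\frac1\beta-t^2\Big),\qquad\frac n{2M}.$$
(The last one is printed in [2], for $t=0$, with an extra factor $\beta$, which should cancel against the covariance of the Gaussian integral.) Thus (2.8) joins the law $n/2M$ to Amari's law $n/M$. At zero temperature, each weight of a sign perceptron counts as $\sqrt{27/2}\approx3.67$ ordinary parameters, in both the learning error and the test error.

**Remark.** The passage from $n/2M$ to $n/M$ need not be monotone. Take $V=1$, so that $\sigma(y)=\operatorname{erf}(y/\sqrt2)$ and $T=2/g^2$. Then (2.9) becomes $a^3=3a^2+T$ for $a=\sqrt{z_c+T}$, which gives $g_c=2^{-3/2}$. Direct integration gives
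$$\lim_{b\to\infty}(2A-bB)=\sqrt{2a}\,(a-3)+2\sqrt2\,T^{1/4}-2\sqrt T.$$
This is positive for $0<T\le4$. For such gains the coefficient of $n/M$ in $E\{\mathcal G_M\}$ grows linearly in $b$.

## 3 Proof of Main Results

Below $M$ is large, and $C,c$ are positive constants independent of $M$. We measure angles in units of $\varepsilon$:
$$r(w,w')=\vartheta(w,w')/\varepsilon,\qquad r(w)=r(w,w^0),\qquad m(dw)=\varepsilon^{-(n-1)}dw.$$

To identify the distance between two students we shall perturb the noise term. Fix $v>0$, and for $|s|\le1$ put
$$f^s_w(x)=f_w(x)+sE_\zeta\{\operatorname{sign}((w,x)+\varepsilon\sqrt v\,\zeta)\},$$
$$u_s(w)=\frac{(f_w(x)-f_{w^0}(x))^2}{2t^2}+\frac\eta t\big(f^s_w(x)-f^s_{w^0}(x)\big),\qquad U_s=\sum_{\mu=1}^Mu_s^{(\mu)}.\tag{3.1}$$
Here $u_s^{(\mu)}$ is evaluated at the $\mu$-th pattern. Then $H_M(w)=H_M(w^0)+t^2U_0(w)$, so the Gibbs weight is proportional to $e^{-bU_0}$.

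Define also
$$d_s(w,w')=\frac M{nt^2}E\{(f_w^s(x)-f^s_{w'}(x))^2\},\qquad L(k)=E\{e^{-kV/g^2}\},$$
$$D_s(z)=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-kz})\big(L(k)+se^{-kv}\big)^2\frac{dk}{k^{3/2}}\equiv D(z)+2sD^{(1)}(z)+s^2D^{(2)}(z).\tag{3.2}$$
The constant term is the function $D$ of (2.6), because
$$\sqrt{z+a}-\sqrt a=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-kz})e^{-ka}k^{-3/2}dk\qquad(a\ge0).\tag{3.3}$$
The functions $D,D^{(1)},D^{(2)}$ are increasing and lie between $0$ and $\sqrt z$.

**Proposition 1** *With $r=r(w,w')$ we have $r/4-C\le d_0\le r$ and $d_s\le4r$. Moreover, $d_s(w,w')-D_s(r^2)\to0$ uniformly for bounded $r$.*

The next statement describes the effect of one pattern.

**Proposition 2** *Let $\nu$ be a nonrandom probability measure on $S$, and let $0\le\tau\le2b$. Then, uniformly in $\nu$,*
$$\frac MnE\ln\int e^{-\tau u_s}d\nu=-\frac\tau2\int d_0(w,w^0)\,d\nu+\frac{\tau^2}4\iint d_s\,d\nu\,d\nu+O\Big(\frac1t\int r(w)\,d\nu\Big).\tag{3.4}$$

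We also need bounds which are uniform in $w$ and lose no logarithm of $M$, $n$ or $t$. Put $Y=U_s-E\{U_s\}$ and
$$\omega(R,\delta)=\sup\{|Y(w)-Y(w')|:\ r(w),r(w')\le R,\ r(w,w')\le\delta\}.$$

**Proposition 3** *For $R\ge1$, $t^{-2}\le\delta\le R$ and $y\ge0$,*
$$\mathrm{Prob}\big\{\omega(R,\delta)>C\sqrt\delta\,\big(n\ln(2R/\delta)+y\big)\big\}\le e^{-y}.\tag{3.5}$$
*There is a random variable $\Xi\ge1$ with $E\{\Xi^2\}\le C$ such that*
$$r(w)/16-\Xi\le U_s(w)/n\le r(w)+\Xi\qquad\text{for all }w\in S.\tag{3.6}$$

We now describe the limiting free energy. For $\rho>0$ let
$$\begin{gathered}F_s(\rho)=\inf_X\frac12\int_0^{2\rho}\Big(\frac{b^2}2D_s'(z)X'(z)+\frac1{X(z)}-\frac1z\Big)dz,\\ \Psi_s(\rho)=\frac12\ln\rho-\frac b2D(\rho)+F_s(\rho).\end{gathered}\tag{3.7}$$
The infimum is over concave nondecreasing functions $X$ with $X(z)=z$ near $0$. We write $\Psi=\Psi_0$. The choice $X(z)=z$ shows that $\Psi_s(\rho)\to-\infty$ as $\rho\to0$.

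**Proposition 4** *For every bounded continuous function $\varphi$ on $[0,\infty)$,*
$$\Phi_M(b,s,\varphi)\equiv\frac1nE\ln\int e^{-bU_s(w)+n\varphi(r(w)^2)}m(dw)\longrightarrow\sup_{\rho>0}\,[\Psi_s(\rho)+\varphi(\rho)]<\infty.\tag{3.8}$$
*For the Gibbs measure defined by this integral, $E\langle r(w)^2\rangle\le C$.*

At $s=0$ the variational problem can be solved.

**Proposition 5** *The function $z^2|D''(z)|$ increases strictly from $0$ to $\infty$. Let $z_1=z_1(b)$ be the point where it equals $2/b^2$.*

*(a) The function $\chi$ is increasing and concave, equals $z$ on $(0,z_1]$, and has $\chi''<0$ on $(z_1,\infty)$. The functions $\varrho(z)$ and $J(z)\equiv b\chi(z)D'(\varrho(z))$ are increasing homeomorphisms of $(0,\infty)$.*

*(b) For $\rho=\varrho(z_0)$ the infimum $F_0(\rho)$ is attained at $X_\rho(z)=\chi(\min\{z,z_0\})$, and*
$$\Psi'(\rho)=\frac1{\chi(z_0)}-\frac b2D'(\rho).\tag{3.9}$$
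*The function $r\mapsto\Psi(r^2)$ is strictly concave and has its maximum at $r^2=\rho_*$.*

*Proof of Theorem 1.* We begin with the distance to the teacher. Take $\varphi=\min\{1,\Psi(\rho_*)-\Psi\}$, with $\varphi(0)=1$. By Jensen's inequality and (3.8),
$$E\langle\varphi(r(w)^2)\rangle\le\Phi_M(b,0,\varphi)-\Phi_M(b,0,0)\to0.$$
Hence $r(w)^2\to\rho_*$ in probability.

The bound $E\langle r(w)^2\rangle\le C$ makes $d_0(w,w^0)$ and $d_s(w,w')$ uniformly integrable. By Proposition 1, $E\langle d_0(w,w^0)\rangle\to A$, which is the first line of (2.8).

The same bound shows that the laws of $r(w,w')^2$ are tight. Pass to a subsequence along which they converge to some $P$. Consider
$$\Gamma_M(\tau,s)=\frac MnE\ln\big\langle\exp\{-\tau u_s^{(M+1)}(w)\}\big\rangle,$$
where the Gibbs average is the unperturbed one with $M$ patterns. Apply Proposition 2 conditionally on these patterns. Along the subsequence we get
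$$\Gamma_M(\tau,s)\to-\frac\tau2A+\frac{\tau^2}4\int D_s\,dP.\tag{3.10}$$
The function $\Gamma_M$ is convex in each variable. So its partial derivatives at $(b,0)$ converge to those of the limit.

We compute the derivative in $s$ in a second way. Using $X_\rho$ as a trial function in (3.7), we obtain
$$\Psi_s(\rho)\le\Psi(\rho)+\frac{b^2s}2I(\rho)+\frac{b^2s^2}4\sqrt{2\rho},\qquad I(\rho)=\int_0^{2\rho}(D^{(1)})'X_\rho'\,dz.$$
The function $I$ is continuous, $0\le I(\rho)\le\sqrt{2\rho}$, and $I(\rho_*)=\int D^{(1)}dP_*$. By Proposition 5(b), outside any neighbourhood of $\rho_*$ we have $\Psi(\rho_*)-\Psi(\rho)\ge c(1+\sqrt\rho)$, with $c$ depending on the neighbourhood. Therefore
$$\sup\Psi_s\le\Psi(\rho_*)+\frac{b^2s}2I(\rho_*)+o(|s|)\tag{3.11}$$
as $s\to0$ from either side. By (3.8) the left side is convex in $s$. Hence it is differentiable at $0$, with derivative $b^2I(\rho_*)/2$.

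Let $\Phi_M^+(s)$ be defined as $\Phi_M(b,s,0)$, with $U_s+u_s^{(M+1)}$ in place of $U_s$. By Propositions 1, 2 and 4, the two quantities differ by $O(1/M)$. The symmetry among the $M+1$ patterns and the convexity of $\Phi_M^+$ give
$$\frac{M+1}M\,\partial_s\Gamma_M(b,0)=(\Phi_M^+)'(0)\to\frac{b^2}2\int D^{(1)}dP_*.$$
Comparing with (3.10), we find that $\int D^{(1)}dP=\int D^{(1)}dP_*$.

The measure $P$ does not depend on $v$. So for all $v>0$
$$\int_0^\infty e^{-kv}L(k)k^{-3/2}\Big(\int e^{-kz}\,(P-P_*)(dz)\Big)dk=0.$$
The integral converges absolutely, since $\sqrt z$ is integrable under both measures. As $L>0$, two applications of the uniqueness theorem for Laplace transforms give $P=P_*$. Thus (3.10) holds along the whole sequence, with $P=P_*$.

Finally, the definitions and the symmetry among the patterns give
$$E\{\mathcal G_M\}=\frac{\beta t^2}2-\frac nM\Gamma_M(b,0),\qquad E\{\mathcal L_{M+1}\}=\frac{t^2}2-\frac{nt^2}M\,\partial_\tau\Gamma_M(b,0),$$
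where $\mathcal L_{M+1}$ is taken with the same $n,t,\lambda$. Conditions (2.5) are preserved when the number of patterns is lowered by one. So (3.10) yields the other two lines of (2.8). Theorem 1 is proved.

*Proof of Theorem 2.* Put
$$\varrho_\infty(z)=\frac12\Big(z+\frac{D'(z)}{|D''(z)|}\Big),\qquad Q(z)=\frac{D'(\varrho_\infty(z))^2}{2|D''(z)|}.$$
These functions do not depend on $b$. On $[z_1(b),\infty)$ we have $\varrho=\varrho_\infty$ and $J^2=4Q$. Since $z_1(b)\to0$ as $b\to\infty$, Proposition 5(a) shows that $Q$ is strictly increasing on $(0,\infty)$ and tends to infinity. The system (2.9) says that $Q(z_c)=1$ and $\rho_c=\varrho_\infty(z_c)$.

Let us indicate the dependence on $g$ by an index. For finite $g$ we have $D_{[g]}(z)=g^{-1}D_{[1]}(g^2z)$, and so $Q_{[g]}(z)=g^{-1}Q_{[1]}(g^2z)$. For $g=\infty$ we have $Q(z)=\sqrt z/3$. This proves the first assertion, with $g_c=Q_{[1]}(0+)$.

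The inequality $z_*>z_1$ is equivalent to $Q(z_1)<1$. This holds exactly when $g>g_c$ and $z_1<z_c$, and the last condition means $b>b_c$. In that case (2.7) gives $z_*=z_c$. The support of $P_*$ is then $[z_1,z_c]$, with density $-\chi''>0$ in the interior. Otherwise $P_*$ is concentrated at $z_*$. This proves (i) and (ii).

To prove (iii), take $b\ge2b_c$ and put $\rho^-=\varrho_\infty(z_1(2b_c))<\rho_c$. By (3.9), $\Psi'/b$ does not depend on $b$ on $[\rho^-,\infty)$. Hence the function
$$\varphi_0(\rho)=\min\big\{1,\ b^{-1}[\Psi(\rho_c)-\Psi(\max\{\rho,\rho^-\})]\big\}$$
does not depend on $b$. It is continuous, it is bounded away from zero outside every neighbourhood of $\rho_c$, and $\sup(\Psi+b\varphi_0)=\Psi(\rho_c)$.

For $\varphi=0$ and for $\varphi=\varphi_0$ put
$$W_\varphi=\sup_w\,[-U_0(w)/n+\varphi(r(w)^2)].$$
We have $0\le W_\varphi\le\Xi+1$, and
$$\Phi_M(b,0,b\varphi)\le(b-1)E\{W_\varphi\}+\Phi_M(1,0,\varphi)\le bE\{W_\varphi\}+C.$$

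For a lower bound, note that by (3.6) the supremum can be restricted to $r(w)\le R$ unless $\Xi+1\ge R/16$. This restriction therefore lowers its expectation by at most $C/R$. Now integrate only over the cap of $r$-radius $\delta\le1$ around an almost maximizing point with $r(w)\le R$. The $m$-measure of this cap is at least $(c\delta)^n$. By (3.5) and Proposition 1,
$$b^{-1}\Phi_M(b,0,b\varphi)\ge E\{W_\varphi\}-C/R-e_R(\delta)+b^{-1}\ln(c\delta)-o(1).$$
Here $e_R(\delta)\to0$ as $\delta\to0$. In both bounds $C$, $c$ and $e_R$ do not depend on $b$.

Let $M\to\infty$, $b\to\infty$, $\delta\to0$ and $R\to\infty$, in this order. For both choices of $\varphi$, (3.8) gives
$$\lim_{b\to\infty}\limsup_{M\to\infty}\big|E\{W_\varphi\}-b^{-1}\Psi(\rho_c)\big|=0.\tag{3.12}$$
Every minimizer satisfies $\varphi_0(r(\hat w)^2)\le W_{\varphi_0}-W_0$, and by (3.12) the mean of the right side tends to zero. So $r(\hat w)^2\to\rho_c$ in probability. Since $U_0(\hat w)\le0$, we also have $r(\hat w)\le16\Xi$. The formula for $E\{\mathcal E(\hat w)\}$ now follows from Proposition 1.

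It remains to evaluate $E\{H_M(\hat w)\}=Mt^2/2-nt^2E\{W_0\}$. The functions $\Phi_M(b,0,0)$ are convex in $b$. By Theorem 1 their derivatives $-E\langle U_0\rangle/n$ converge to $(bB-A)/2$. Hence $b^{-1}\Psi(\rho_c)$ and $(bB-A)/2$ have the same limit as $b\to\infty$, and we apply (3.12). Theorem 2 is proved.

*Proof of the Corollary.* Here $D(z)=\sqrt z$, $\varrho_\infty(z)=3z/2$ and $Q(z)=\sqrt z/3$. Thus $z_c=9$, $\rho_c=27/2$, $b_c^2=8/3$ and $\sqrt{z_1}=8/b^2$.

For $b\le b_c$ we have $B=\sqrt{z_*}$. Equations (2.6) and (2.7) read $A^2=B^2/2+b^2B^3/8$ and $A=bB^2/4$. Hence $B^2-2B=8/b^2$, which gives (2.10). For $b>b_c$ we have $A=\sqrt{27/2}$ and
$$B=\frac8{b^2}+\int_{8/b^2}^3\frac{3\,dy}{b\sqrt{2y}}=\frac{3\sqrt6}b-\frac4{b^2}.$$
In both cases $bA/2-b^2B/4=1$, or equivalently $A-bB=4/b-A$.

For flipped labels $y$, put $\gamma=1-2p$ and $t^2=(1-\gamma^2)/\gamma^2$, and define $\eta$ by $y/\gamma=f_{w^0}(x)-t\eta$. Then (2.2) holds, and $H_M$ is an increasing affine function of the number of training mistakes. The probability of disagreement with the teacher is $\vartheta(\hat w,w^0)/\pi$. So (2.11) follows from Theorem 2(iii). The Corollary is proved.

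## 4 Auxiliary results

*Proof of Proposition 1*

Let $a_1,a_2\ge0$, and let $\zeta,\zeta'$ be independent standard Gaussians. The formula for Gaussian quadrants gives
$$E\{\operatorname{sign}((w,x)+\sqrt{a_1}\zeta)\operatorname{sign}((w',x)+\sqrt{a_2}\zeta')\}=1-\frac2\pi\arccos(\cos\alpha\cos\vartheta),$$
where $\alpha\in[0,\pi/2)$ is defined by $\cos\alpha=((1+a_1)(1+a_2))^{-1/2}$. Write $d_s=d_0+2sd^{(1)}+s^2d^{(2)}$. Each of $d_0,d^{(1)},d^{(2)}$ then equals
$$\varepsilon^{-1}E\{\arccos(\cos\alpha\cos\varepsilon r)-\alpha\},\tag{4.1}$$
with $(a_1,a_2)$ equal to $(V/\lambda^2,V'/\lambda^2)$, $(V/\lambda^2,\varepsilon^2v)$ and $(\varepsilon^2v,\varepsilon^2v)$ respectively.

The expression in braces increases with $r$. By the triangle inequality on the sphere it lies between $0$ and $\varepsilon r$, which gives the upper bounds. It is also at least $\varepsilon r/2-\alpha$. Now $\alpha^2/\varepsilon^2$ converges almost surely to the finite limit $a=\lim(a_1+a_2)/\varepsilon^2$. So $\alpha\le C\varepsilon$ with probability at least $1/2$, which gives the lower bound.

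By dominated convergence, (4.1) tends to $E\{\sqrt{r^2+a}-\sqrt a\}$. The convergence is locally uniform, by monotonicity in $r$. By (3.3) the three limits are $D(r^2)$, $D^{(1)}(r^2)$ and $D^{(2)}(r^2)$. Proposition 1 is proved.

*Proof of Proposition 2*

Write $f_w^1(x)=h((w,x))$. The function $h$ is nondecreasing and $|h|\le2$. For $w\in\mathbf R^n$ and $w'\in S$ put
$$\Lambda(w,w')=(1+|\eta|)\,|h((w,x))-h((w',x))|.$$
Both summands of $h$ are nondecreasing. Therefore, on $S$,
$$t\,|u_s(w)-u_s(w')|\le2\Lambda(w,w').\tag{4.2}$$
We claim that, with $\kappa_0=\kappa/16$,
$$E\{\Lambda(w,w')^ke^{2\kappa_0\Lambda(w,w')}\}\le C|w-w'|\qquad(k=1,2,3).\tag{4.3}$$

By (2.2) it suffices to bound $E|h((w,x))-h((w',x))|$ by $C|w-w'|$. We may assume that $|w-w'|\le1/2$ and, by mollification, that $h$ is smooth. Any $\bar w$ on the segment $[w',w]$ has $1/2\le|\bar w|\le3/2$. So the conditional mean of $|(w-w',x)|$ given $(\bar w,x)=y$, multiplied by the density of $(\bar w,x)$ at $y$, is at most $C|w-w'|$. Hence
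$$E\{|(w-w',x)|\,h'((\bar w,x))\}\le C|w-w'|\int h'(y)\,dy\le4C|w-w'|.$$
Integration along the segment proves (4.3).

Denote integration against $\nu$ by $\nu(\cdot)$. For a bounded function $y(w)$,
$$\big|\ln\nu(e^y)-\nu(y)-\tfrac12\mathrm{Var}_\nu\,y\big|\le\tfrac43\,\nu(|y|^3e^{2|y|}).\tag{4.4}$$
Indeed, the third derivative of $a\mapsto\ln\nu(e^{ay})$ on $[0,1]$ is bounded by $8\nu(|y|^3e^{|y|})\nu(e^{|y|})$, and increasing functions of $|y|$ are positively correlated.

Take $y=-\tau u_s$. By (4.2) and (4.3), the mean of the right side of (4.4) is $O(\varepsilon t^{-3}\nu(r))$. By (2.2),
$$E\{u_s(w)\}=\frac n{2M}d_0(w,w^0),\qquad E\{(u_s(w)-u_s(w'))^2\}=\frac nMd_s(w,w')+O\big(\varepsilon t^{-4}r(w,w')\big).$$
We have $\mathrm{Var}_\nu\,y=\frac12\iint(y(w)-y(w'))^2d\nu\,d\nu$ and $\varepsilon t^{-2}=\pi n/4M$. This gives (3.4). Proposition 2 is proved.

*Proof of Proposition 3*

Let $\delta\ge t^{-2}$ and $r(w,w')\le3\delta$. We use independence, (4.2), (4.3) and the inequality $e^y\le1+y+y^2e^{|y|}$. This gives
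$$E\exp\{\pm\kappa_0\delta^{-1/2}(Y(w)-Y(w'))\}\le\exp\Big\{\frac{CM\varepsilon\delta}{t^2\delta}\Big\}\le e^{Cn}.\tag{4.5}$$

The field may be discontinuous, so the smallest scale $t^{-2}\le\delta<2t^{-2}$ needs a separate argument. We average over random shifts of the weights, a device familiar from PAC-Bayesian bounds [19].

Fix $w'\in S$ and put $N(w)=\sum_\mu\Lambda^{(\mu)}(w,w')$. For every $a\in\mathbf R^n$, the monotonicity of $h$ gives
$$N(w)\le N(w+a)+N(w-a).$$
Hence $N(w)/2$ is at most the average of $N$ over the Euclidean ball $\mathcal B(w,\varepsilon\delta)$. If $r(w,w')\le\delta$, this ball lies in $\mathcal B=\mathcal B(w',2\varepsilon\delta)$. By Jensen's inequality,
$$\sup_{r(w,w')\le\delta}e^{\kappa_0N(w)/2}\le\frac{2^n}{|\mathcal B|}\int_{\mathcal B}e^{\kappa_0N(a)}da.$$
By (4.3), the mean of the right side is at most $2^n(1+C\varepsilon\delta)^M\le e^{Cn}$. By (4.2) and (4.3) we also have $\delta^{-1/2}|Y(w)-Y(w')|\le2N(w)+Cn$. Therefore
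$$E\exp\Big\{\frac{\kappa_0}{4\sqrt\delta}\sup_{w:\,r(w,w')\le\delta}|Y(w)-Y(w')|\Big\}\le e^{Cn}.\tag{4.6}$$

Now let $t^{-2}\le\delta\le R$. Put $\delta_j=2^{-j}\delta$ for $0\le j\le j_0$, where $t^{-2}\le\delta_{j_0}<2t^{-2}$. Choose $\delta_j$-nets of the cap $\{r(w)\le R\}$ with at most $(CR/\delta_j)^n$ points. Let $\pi_jw$ be a point of the $j$-th net nearest to $w$.

Two points of the cap with $r(w,w')\le\delta$ are joined by the following links:

- the link $(\pi_0w,\pi_0w')$, of level $0$;
- the links $(\pi_{j-1}w,\pi_jw)$ and $(\pi_{j-1}w',\pi_jw')$, of level $j$;
- the links $(\pi_{j_0}w,w)$ and $(\pi_{j_0}w',w')$, of level $j_0$.

Apply (4.5) to the first two kinds and (4.6) to the third. By Chebyshev's inequality and a union bound over the nets, with probability at least $1-e^{-y-j-1}$ all increments of level $j$ are at most $C\sqrt{\delta_j}\,(n\ln(2R/\delta_j)+y)$. Summation over $j$ gives (3.5).

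Finally, use (3.5) with $R=\delta=2^k$ and with $y+k+1$ in place of $y$, for all $k\ge0$. Recall that $Y(w^0)=0$. With probability at least $1-e^{-y}$ we get, for all $w$,
$$\frac{|Y(w)|}n\le C\sqrt{1+r(w)}\,\big(1+\ln(1+r(w))+y\big)\le\frac{r(w)}{16}+C'(1+y)^2.$$
By Proposition 1, $r(w)/8-C\le E\{U_s(w)\}/n\le r(w)/2$. This proves (3.6), with $\mathrm{Prob}\{\Xi>C(1+y)^2\}\le e^{-y}$. Proposition 3 is proved.

*Proof of Proposition 4*

We use the Crisanti–Sommers formula [15], proved by Talagrand [16] for even mixtures and by Chen [17] in general. Let $\xi$ be a polynomial with nonnegative coefficients and $\xi(0)=0$. Let $\mathcal H_N$ be the centred Gaussian field on the unit sphere of $\mathbf R^N$ with covariance $N\xi((e,e'))$, and let $de$ be the uniform probability measure. Then
$$\lim_{N\to\infty}\frac1NE\ln\int e^{\mathcal H_N(e)}de=\inf_{\mathsf x}\frac12\int_0^1\Big(\xi'(q)\mathsf x(q)+\frac1{\int_q^1\mathsf x}-\frac1{1-q}\Big)dq.\tag{4.7}$$
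Here $\mathsf x$ runs over the distribution functions on $[0,1]$ which equal $1$ near $1$. Since $\int_0^1\xi'\mathsf x\,dq=\xi(1)-\int\xi\,d\mathsf x$, the right side is Lipschitz in $\xi$ for the uniform norm.

We also use the standard consequence of Gaussian interpolation: for centred Gaussian fields $G_1,G_2$ and a finite measure $\nu$,
$$\Big|E\ln\int e^{G_1}d\nu-E\ln\int e^{G_2}d\nu\Big|\le\frac14\sup_{w,w'}\big|E(G_1(w)-G_1(w'))^2-E(G_2(w)-G_2(w'))^2\big|.\tag{4.8}$$

*Localization.* Fix $R\ge1$. Split the integral in (3.8) as $I_1+I_2$, where $I_1$ is taken over $r(w)\le R$. We have $m\{r\le1\}\ge c^n$ and $m\{r\le a\}\le(Ca)^n$ for $a\ge1$. So (3.6) gives
$$e^{-Cn\Xi}\le I_1\le e^{Cn\Xi},\qquad I_2/I_1\le e^{n(C\Xi-cR)},$$
with constants independent of $R$. It follows that $\Phi_M$ is bounded and that $\langle r(w)^2\rangle\le C\Xi^2$. It also follows that
$$0\le\Phi_M-\frac1nE\ln I_1\le\frac{\ln2}n+\frac CR.\tag{4.9}$$

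*Gaussian replacement.* Let $G,G^{(1)},\dots,G^{(M)}$ be independent centred Gaussian fields, independent of the patterns, which vanish at $w^0$ and have mean square increments $d_s$. They exist because $d_s$ is a squared $L^2$ distance. They have continuous versions because $d_s\le4r$.

Following Lindeberg's method (see [20]), we replace the terms $u_s^{(\mu)}$ in $I_1$, one at a time, by
$$\frac n{2M}d_0(w,w^0)+\sqrt{\frac nM}\,G^{(\mu)}(w).$$
At each step let $\nu$ be the Gibbs measure on $\{r\le R\}$ formed by the other $M-1$ terms. It is independent of the two terms being exchanged. By (4.4), the Gaussian term also satisfies (3.4), with remainder $O_R(\sqrt{n/M})=O_R(1/t)$. So each step changes $E\ln I_1$ by $O_R(n/Mt)$, and
$$\frac1nE\ln I_1=\frac1nE\ln\int_{r\le R}\exp\Big\{b\sqrt n\,G(w)-\frac{bn}2d_0(w,w^0)+n\varphi(r(w)^2)\Big\}m(dw)+O_R(1/t).\tag{4.10}$$

*Shells.* Write $w=w^0\cos\varepsilon r+e\sin\varepsilon r$, where $e$ lies on the unit sphere of $(w^0)^\perp$. Uniformly on $\{r\le R\}$,
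$$m(dw)=e^{o(n)}r^{n-2}dr\,de,\qquad r(w,w')=|re-r'e'|+o(1).$$
Divide $(0,R]$ into intervals $(r_{i-1},r_i]$ of length $\delta$, and put $\rho_i=r_i^2$. By Proposition 1, on the $i$-th shell the mean square increments of $bG$ are uniformly close to $2(\xi_{\rho_i}(1)-\xi_{\rho_i}((e,e')))$, where
$$\xi_\rho(q)=\frac{b^2}2\big[D_s(2\rho)-D_s(2\rho(1-q))\big].$$
The error vanishes when first $M\to\infty$ and then $\delta\to0$.

By (3.2), $\xi_\rho$ is a power series without constant term, with nonnegative summable coefficients. Its partial sums converge uniformly on $[-1,1]$. Thus (4.8) allows us to apply (4.7), with $N=n-1$, even when $\xi_\rho'(1)=\infty$. The substitution
$$z=2\rho(1-q),\qquad X(z)=2\rho\int_q^1\mathsf x$$
turns the right side of (4.7) into $F_s(\rho)$. In particular, $F_s$ is continuous.

It follows that $n^{-1}E\ln$ of the integral over the $i$-th shell equals $\Psi_s(\rho_i)+\varphi(\rho_i)$, up to an error which vanishes uniformly in $i$ in the same double limit. By the Gaussian Poincaré inequality, the logarithm of each shell integral has variance $O_R(n)$. For fixed $\delta$ the number of shells is fixed. Hence (4.10) differs by $o(1)$ from the largest of these normalized expectations.

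Letting $\delta\to0$, we see that (4.10) converges to $\sup_{\rho\le R^2}[\Psi_s(\rho)+\varphi(\rho)]$. We then let $R\to\infty$ and use (4.9). Proposition 4 is proved.

*Proof of Proposition 5*

Put $m_a(z)=E\{(z+T)^{-a}\}$. Then
$$D'=\tfrac12m_{1/2},\qquad |D''|=-D''=\tfrac14m_{3/2},\qquad D'''>0.$$
So $z^2|D''(z)|$ increases strictly from $0$ to $\infty$. Also, $\sqrt zD'(z)$ is positive, nondecreasing and at most $1/2$.

The function $m_{3/2}^{-1/2}$ is increasing. By the Cauchy–Schwarz inequality,
$$\big(m_{3/2}^{-1/2}\big)''=\frac3{16}\,m_{3/2}^{-5/2}\big(9m_{5/2}^2-10\,m_{3/2}m_{7/2}\big)<0.$$
This proves the statements about $\chi$.

On $(0,z_1]$ the function $\varrho=z/2+b^2z^2D'/4$ increases strictly from $0$. On $[z_1,\infty)$ we have $2\varrho'=D'D'''/(D'')^2>0$. Since $\varrho>z/2$, the function $\varrho$ is a homeomorphism of $(0,\infty)$. Further,
$$\frac{\varrho}{\chi^2}=\begin{cases}\dfrac1{2z}+\dfrac{b^2}4D',&z\le z_1,\\[2mm]\dfrac{b^2}4(D'-zD''),&z\ge z_1.\end{cases}\tag{4.11}$$
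As $(D'-zD'')'=-zD'''<0$, this function decreases strictly from $\infty$ to $0$. Writing $J=b\,(\chi/\sqrt\varrho)\cdot\sqrt\varrho\,D'(\varrho)$, we obtain the rest of (a).

We turn to (b). The form of the minimizer is the familiar one for spherical models with concave $(\xi'')^{-1/2}$ (see [16]), and we verify it directly. Denote the functional in (3.7) with $s=0$ by $\mathcal P(X)$, and put
$$K(z)=\frac{b^2}2D'(z)-\int_z^{2\rho}\frac{dy}{X_\rho(y)^2}.$$
The convexity of $1/X$ and an integration by parts give, for every admissible $X$,
$$\mathcal P(X)-\mathcal P(X_\rho)\ge\frac12\int_0^{2\rho}(X'-X_\rho')K\,dz.\tag{4.12}$$
There is no difficulty at $0$, because $X=X_\rho$ near $0$.

The equality $\rho=\varrho(z_0)$ means exactly that $K(z_0)=0$. Moreover, $K'=X_\rho^{-2}-b^2|D''|/2\ge0$, with equality on $(z_1,z_0)$ if this interval is not empty. Thus:

- on $(0,\min\{z_0,z_1\})$ we have $K\le0$ and $X_\rho'=1$;
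- on $(z_1,z_0)$ we have $K=0$;
- on $(z_0,2\rho)$ we have $K\ge0$ and $X_\rho'=0$.

Since $0\le X'\le1$, the integrand in (4.12) is nonnegative. So $X_\rho$ is a minimizer.

For $\rho'$ close to $\rho$, use $X_\rho$ as a trial function for $F_0(\rho')$. This gives
$$F_0(\rho')-F_0(\rho)\le\frac12\int_{2\rho}^{2\rho'}\Big(\frac1{\chi(z_0)}-\frac1z\Big)dz.$$
Exchanging $\rho$ and $\rho'$, and using the continuity of $z_0$ in $\rho$, we get $F_0'(\rho)=1/\chi(z_0)-1/(2\rho)$. This is (3.9).

Finally, with $r^2=\varrho(z_0)$,
$$\frac d{dr}\Psi(r^2)=\frac{2r}{\chi(z_0)}-b\,rD'(r^2)=\frac r{\chi(z_0)}\big(2-J(z_0)\big).$$
The middle expression is strictly decreasing in $r$, by (4.11). The last one vanishes exactly at $z_0=z_*$. Proposition 5 is proved.

## References

[1] S. Solla, E. Levin: Learning in linear neural networks: the validity of the annealed approximation. Phys. Rev. A **46**, 2124–2130, 1992.

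[2] M. Shcherbina, B. Tirozzi: Generalization and learning error for non linear perceptron.

[3] S.-I. Amari: A universal theorem on learning curves. Neural Networks **6**, 161–166, 1993.

[4] M. Opper, D. Haussler: Calculation of the learning curve of Bayes optimal classification algorithm for learning a perceptron with noise. Proceedings of COLT, 1991.

[5] J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová: Optimal errors and phase transitions in high-dimensional generalized linear models. Proc. Natl. Acad. Sci. USA **116**, 5451–5460, 2019.

[6] T. Uezu: Learning from stochastic rules under finite temperature: optimal temperature and asymptotic learning curve. J. Phys. A **30**, 1997.

[7] P. Massart, É. Nédélec: Risk bounds for statistical learning. Ann. Statist. **34**, 2326–2366, 2006.

[8] I. Diakonikolas, J. Diakonikolas, D. M. Kane, P. Wang, N. Zarifis: Near-optimal bounds for learning Gaussian halfspaces with random classification noise. arXiv:2307.08438.

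[9] Y. Ninomiya: Change-point model selection via AIC. Ann. Inst. Statist. Math. **67**, 943–961, 2015.

[10] OpenAI: The free energy of the spherical random perceptron. Preprint, github.com/openai/math, 2026.

[11] A. Montanari, K. Zhou: Replica symmetry breaking and algorithmic thresholds in empirical risk minimization under multi-index model. arXiv:2606.28573.

[12] M. Mézard, G. Parisi: Replica field theory for random manifolds. J. Physique I **1**, 809–836, 1991.

[13] Y. V. Fyodorov, H.-J. Sommers: Classical particle in a box with random potential: exploiting rotational symmetry of replicated Hamiltonian. Nucl. Phys. B **764**, 128–167, 2007.

[14] A. Klimovsky: High-dimensional Gaussian fields with isotropic increments seen through spin glasses. arXiv:1108.5300.

[15] A. Crisanti, H.-J. Sommers: The spherical p-spin interaction spin glass model: the statics. Z. Phys. B **87**, 341–354, 1992.

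[16] M. Talagrand: Free energy of the spherical mean field model. Probab. Theory Related Fields **134**, 339–382, 2006.

[17] W.-K. Chen: The Aizenman–Sims–Starr scheme and Parisi formula for mixed p-spin spherical models. Electron. J. Probab. **18**, 2013; arXiv:1204.5115.

[18] D. F. Andrews, C. L. Mallows: Scale mixtures of normal distributions. J. Roy. Statist. Soc. B **36**, 99–102, 1974.

[19] J. Langford, J. Shawe-Taylor: PAC-Bayes and margins. Advances in Neural Information Processing Systems **15**, 2002.

[20] S. Chatterjee: A generalization of the Lindeberg principle. Ann. Probab. **34**, 2061–2076, 2006.
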